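# Foresighted Concealment Against a Probing Attacker: Threshold, Learning Time and Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a stochastic deception game, the defender pays to conceal the state of a dynamic system. When the dynamics are unknown, concealment also biases the data from which the attacker learns. This work determines when a foresighted defender can keep that bias hidden forever. The system is finite, has positive transition probabilities, and is protected by a secret stationary policy. The attacker sees only exposed states and its own actions. Each slot is concealed with a history-dependent probability of at most a known $p$. The answer depends on one number $\theta$, which equals the joint spectral radius of the transition matrices on zero-sum vectors whenever they act irreducibly there. If $p>\theta$, two different systems can be made exactly indistinguishable to every attacker. If $p<\theta$, a probing algorithm learns the dynamics to certified accuracy $\epsilon$ in $\epsilon^{-\gamma+o(1)}$ slots, where $\gamma=\max\{2,\log(1/p)/\log(\theta/p)\}$, and this exponent is optimal for every such system. The attacker can then keep its regret over $T$ slots below $T^{\gamma/(\gamma+1)+o(1)}$. This is tight on a two-state family when concealment is free. For an exploring defender with public, fully adaptive protection actions, the identifiability threshold is located within a factor of two.**

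## I. Introduction

An attacker rarely begins a campaign knowing how its target behaves. It has to learn from what the defender lets it see. Deception can therefore protect two secrets: the current state of a system and the law by which that state evolves.

He, Islam, Jin and Dai [1] introduced the stochastic deception game (SDG), in which the defender spends resources to replace the state by a null observation. Their defender may have to learn the environment, but their attacker follows a prescribed response. Planning under partial or intermittent observation has been studied for known dynamics [2, 3]. For unknown dynamics, two approaches are common. The first assumes that observations are lost independently of the state. Square-root regret is then achievable in episodic problems [4], and some sparse chains can be recovered even from unknown gaps [5]. The second models the observation mechanism [6, 7], or learns that mechanism while assuming known dynamics [8]. Closest to the present constraint is the realisable contamination model of [9], which allows arbitrary selective missingness of bounded strength, but for independent samples.

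These approaches do not cover a strategic defender. Such a defender chooses what to conceal after seeing the state, remembers what it has concealed, and plans to cover up the consequences. With independent samples, the resulting bias cannot in general be removed. With dynamics, a concealed state leaves traces in later states, and the attacker can choose actions that preserve those traces.

This work solves the resulting contest for finite systems with positive transition probabilities and a secret stationary protection policy. Theorem 1 gives the critical concealment probability and the exact exponent of the learning time. The threshold depends on products of the transition matrices and cannot be read from their individual spectra. Theorem 2 shows that the worst-case regret exponents fill the interval $[2/3,1)$ below the threshold when concealment is free. Above the threshold, linear regret is possible even when concealment is costly. Theorem 3 and Proposition 1 treat stronger defenders.

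Several ideas are borrowed. Later observations serve as proxies for hidden states in [10], and critical loss probabilities arise in Kalman filtering [11]. The proofs use the joint spectral radius [12, 13] and the summation by parts behind the Eneström–Kakeya theorem [14]. The estimator minimizes its own error bound, in the spirit of [15]. The regret lower bound uses a costly informative action, as in partial monitoring [16].

Section II sets up the model. Sections III and IV treat learning time and regret, and Section V considers stronger defenders. Section VI gives numerical examples, and Section VII concludes.

## II. Problem Formulation

### A. A One-Node Protection Game

Consider a node that is either healthy or infected, with a transition matrix whose second eigenvalue is $\theta\in(0,1)$. Suppose that its infection probability exceeds by $\eta$ the value that the defender wants the attacker to believe. The defender can conceal the extra infections. However, $k$ slots later an excess of order $\eta\theta^k$ remains and must be concealed again. If each slot is concealed with probability at most $p$, the probability mass available for this cover-up is at most $p^k$.

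This suggests a threshold at $p=\theta$, but it is not a proof. The defender might select the concealed states so that new discrepancies cancel old ones. Moreover, an attacker with several actions must find out which action sequences preserve a discrepancy.

### B. The SDG with Unknown Dynamics

The state set $\mathcal S$ has $m\ge2$ elements, and the attacker has a finite action set $\mathcal A$. A *model* is a family $P=(P_a)_{a\in\mathcal A}$ of stochastic matrices on $\mathcal S$. The defender's secret stationary protection policy is averaged into $P$. Slot $n$ proceeds as follows.

1. The defender sees $s_n$ and spends $d_n\in[0,\bar d]$ on deception, where $\bar d>0$.
2. With probability $1-e^{-\lambda d_n}$, where $\lambda>0$, the slot is *concealed* and the attacker sees $\emptyset$. Otherwise it is *exposed* and the attacker sees $s_n$.
3. The attacker chooses $a_n$, and $s_{n+1}$ is drawn from $P_{a_n}(s_n,\cdot)$.

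Slot 1 is exposed. The largest concealment probability is
$$p=1-e^{-\lambda\bar d}\in(0,1).$$
A deception strategy may depend on $P$, on $s_n$ and on the entire past. The attacker's *view* consists of its observations and actions. It knows $p$, but neither $P$ nor the deception strategy, and it does not observe rewards.

A model is *communicating* if the average of its matrices is irreducible. It is *positive* if its smallest entry $\kappa$ is positive. Row vectors carry the norm $\|\cdot\|_1$, column vectors the maximum norm $\|\cdot\|$, and matrices the maximum absolute row sum. The distance between models is $\|Q-P\|=\max_a\|Q_a-P_a\|$. Let $\mathcal Z$ be the space of row vectors with zero sum.

### C. Persistence

For an action word $w=w_1\cdots w_k$, write $P_w=P_{w_1}\cdots P_{w_k}$. The rate at which the attacker can preserve a discrepancy $x$ is
$$\chi(x)=\limsup_{k\to\infty}\ \max_{|w|=k}\|xP_w\|_1^{1/k}. \tag{1}$$
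Define the *persistence* of a nonconstant function $f:\mathcal S\to\mathbb R$, and that of the model, by
$$\theta_f=\min\{\chi(x):xf\ne0\},\qquad \theta=\min_{x\ne0}\chi(x). \tag{2}$$
The sets $\{\chi\le q\}$ are nested subspaces, so the minima exist. Also, $\theta$ is the smallest $\theta_f$ among indicators $f$ of single states.

If $x\notin\mathcal Z$, then $\chi(x)=1$. If $P$ is positive and $x\in\mathcal Z$, then $\|xP_a\|_1\le(1-m\kappa)\|x\|_1$. Hence, for positive $P$, the minima in (2) are below 1 and are attained in $\mathcal Z$.

*Fact 1:* With one action, $\theta$ is the smallest modulus of an eigenvalue. If the $P_a$ have no common nonzero proper invariant subspace in $\mathcal Z$, then $\theta$ and every $\theta_f$ equal their joint spectral radius on $\mathcal Z$.

*Proof:* The first claim follows from the Jordan form. For the second, each $\mathcal Z\cap\{\chi\le q\}$ is invariant, so $\chi$ is constant on $\mathcal Z\setminus\{0\}$. Its maximum over a basis is the joint spectral radius. ∎

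For $q>p$, define
$$\gamma(q)=\max\left\{2,\ \frac{\log(1/p)}{\log(q/p)}\right\}. \tag{3}$$

## III. Learning Through Concealment

Fix an action $a$ and a nonconstant $f$. The attacker wants to estimate $P_af$, which is the type of term that appears in a Bellman equation. Letting $a$ range over all actions and $f$ over all indicators gives the whole model.

Fix $\delta\in(0,1/4]$. A *procedure* chooses actions, a stopping time and an estimate. It is *$\epsilon$-sound* if, for every model, initial state and deception strategy, it stops with an error above $\epsilon$ with probability at most $\delta$.

The *learning time* $T_\epsilon(P)$ is the least $T$ for which some $\epsilon$-sound procedure stops by slot $T$ with probability at least $1-\delta$ in model $P$, for every initial state and deception strategy. This procedure may be tailored to $P$. If there is no such $T$, then $T_\epsilon(P)=\infty$.

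The algorithm below uses a fixed enumeration of the eventually periodic infinite words $w_0w_1\cdots$ with $w_0=a$.

---

**Algorithm 1** Probing Algorithm for the Attacker

**Repeat** for rounds $k=1,2,\dots$

- (S1) Set $N=2^k$ and $L=\lceil\log N/\log(1/p)\rceil$. Let $\mathcal W$ contain the first $k$ words, or all words if there are fewer. Set
$$\Lambda=\log(2m^2kL^24^k/\delta),\qquad \xi_l=3m\Lambda\sqrt{p^{l-1}/N}.$$
- (S2) For every $w\in\mathcal W$, $0\le i<L$ and $s\in\mathcal S$, run $N$ trials. In each trial, play uniformly random actions until $s$ is exposed, and call that slot position $i$. Then play $w_i,w_{i+1},\dots$ until the next exposure or until position $L$. Let $\hat F^w_{ij}(s,s')$ be the fraction of trials whose next exposure shows $s'$ at position $j\le L$.
- (S3) For $g=(g_0,\dots,g_L)$ with $g_j\in\mathbb R^{\mathcal S}$, define
$$B_w(g)=2\sum_{i=0}^Lp^i\Big(\Big\|g_i-\sum_{j>i}\hat F^w_{ij}g_j\Big\|+\sum_{j>i}\xi_{j-i}\|g_j\|\Big). \tag{4}$$
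Minimize $B=\sum_wB_w(g^w)$ subject to $\sum_wg_1^w=f$. The estimate is $\hat\varphi=\sum_wg_0^w$.

**Until** $B\le\epsilon$.

---

Step (S3) is a linear program of size polynomial in $m$, $k$ and $L$. Its optimum $B$ certifies the error of $\hat\varphi$. The algorithm needs no knowledge of $\theta_f$.

*Theorem 1:* Algorithm 1 is $\epsilon$-sound. For fixed $P$, $p$, $a$, $f$ and $\delta$, the following hold as $\epsilon\to0$.

(a) If $P$ is communicating and $p<\theta_f$, then Algorithm 1 achieves $T_\epsilon(P)\le\epsilon^{-\gamma(\theta_f)-o(1)}$.

(b) If $P$ is positive and $p<\theta_f$, then $T_\epsilon(P)\ge\epsilon^{-\gamma(\theta_f)+o(1)}$. If $P$ is positive and $p=\theta_f$, then $T_\epsilon(P)$ exceeds every polynomial in $1/\epsilon$.

(c) If $P$ is positive and $p>\theta_f$, there are models $Q$ arbitrarily close to $P$ with $Q_af\ne P_af$ and the following property. Suitable deception strategies in $P$ and $Q$ give the infinite view the same law, whatever the attacker does. Both strategies spend $O(\|Q-P\|)$ per slot in expectation. In particular, $T_\epsilon(P)=\infty$ for small $\epsilon$.

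*Proof:* See Appendices A and B. ∎

Thus a positive model has three phases. For $p\le\theta^2$, concealment leaves the usual exponent 2 unchanged. For $\theta^2<p<\theta$, it raises the exponent, which diverges as $p\uparrow\theta$. For $p>\theta$, it hides part of the dynamics permanently.

The decisive resource is the peak effort $\bar d$, whose critical value is $\lambda^{-1}\log(1/(1-\theta))$. Below it, no pattern of spending prevents learning. Above it, a small permanent ambiguity has a proportionally small average cost.

## IV. Regret in the SDG

Let the defender receive $R(s_n,a_n)-\omega d_n$ in slot $n$, where the function $R$ and the price $\omega\ge0$ are known. The cost in [1] corresponds to $\omega=1$. For an attacker strategy $\tau$, let $J_T(\tau;P)$ be the supremum of the defender's expected total over $T$ slots, taken over initial states and deception strategies. Define
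$$v(P)=\inf_\tau\limsup_{T\to\infty}\frac{J_T(\tau;P)}T,\qquad \mathrm{Reg}_T(\tau;P)=J_T(\tau;P)-Tv(P). \tag{5}$$
The benchmark attacker knows $P$ but still faces concealment. Regret therefore measures what the defender gains from its private knowledge of the dynamics.

*Theorem 2:*

(a) There is an attacker strategy $\tau$, independent of $P$, such that every positive $P$ with $p<\theta$ satisfies
$$\mathrm{Reg}_T(\tau;P)\le T^{\gamma/(\gamma+1)+o(1)},\qquad\gamma=\gamma(\theta).$$

(b) Let $\omega=0$ and $\theta\in(p,1)$. There are a reward function and a family of positive models, with two states, three actions and persistence $\theta$, on which the minimax regret is $T^{\gamma/(\gamma+1)+o(1)}$.

(c) Let $P$ be positive, $p>\theta$, $|\mathcal A|\ge2$ and $\omega\ge0$. There are models $Q$ arbitrarily close to $P$, each with a reward function, such that every attacker strategy has $\limsup_T\mathrm{Reg}_T/T>0$ in $P$ or in $Q$.

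*Proof:* See Appendix C. ∎

The strategy in (a) alternates between rounds of Algorithm 1 and play based on the estimated model. No efficiency claim is made for its planning step. In (b), the cheap actions erase the evidence needed to compare them, so the attacker has to pay for probing.

## V. More Powerful Defenders

The defender in [1] may also adapt its protection action to the deception result. Suppose first that these actions are public.

The model is now $(P_{ba})$, where $b$ ranges over a finite set. After seeing the deception result, the defender chooses $b_n$ by an arbitrary strategy, simultaneously with $a_n$. The attacker then observes $b_n$. Call the defender *exploring* if every $b$ has positive probability in every exposed slot, as in the learning algorithm of [1].

Two models are *confusable* if exploring defenders can give the view the same law in both, for every initial state and attacker strategy. Define
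$$\theta^*=\sup\big\{q:\ \text{some norm }|\cdot|\text{ on }\mathcal Z\text{ has }\max_a|xP_{ba}|\ge q|x|\text{ for all }b,x\big\}. \tag{6}$$

*Theorem 3:* If $p<\theta^*/2$, no other model is confusable with $P$. If $P$ is positive and $p>\theta^*$, there are different, arbitrarily close models confusable with $P$.

*Proof:* See Appendix D. ∎

Two other powers remove the threshold altogether.

*Proposition 1:* In each of the following variants of Section II-B, for every $p>0$, every positive model can be made indistinguishable from a different, arbitrarily close model.

(a) Successful deception displays a state of the defender's choice, and the attacker is not told whether deception succeeded.

(b) Protection is secret and depends on the deception result, so that the model consists of separate unknown families $P^\circ$ and $P^\bullet$, used after exposed and concealed slots.

*Proof:* See Appendix D. ∎

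## VI. Numerical Results

This section evaluates the formulas above; no simulation is involved.

Consider three states and two actions. With probability $0.2$, the next state is uniform. Otherwise, action 0 moves $1\to2$, action 1 moves $2\to1$, and all remaining moves lead to state 3. For $x_1=(1,0,-1)$ and $x_2=(0,1,-1)$,
$$x_1P_0=0.8x_2,\qquad x_2P_0=0,\qquad x_1P_1=0,\qquad x_2P_1=0.8x_1.$$
Each matrix has eigenvalues $1,0,0$. An attacker that repeats one action therefore faces persistence zero and can be deceived for every $p>0$. Alternating the actions preserves discrepancies, and the full model has $\theta=0.8$. With $\lambda=1.5$, Theorems 1 and 2 give the following values.

| $p$ | Peak effort $\bar d$ | Learning exponent | Upper bound on regret exponent |
|---|---|---|---|
| 0.50 | 0.46 | 2 | 0.667 |
| 0.64 | 0.68 | 2 | 0.667 |
| 0.70 | 0.80 | 2.67 | 0.728 |
| 0.75 | 0.92 | 4.46 | 0.817 |
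| 0.78 | 1.01 | 9.81 | 0.908 |

Permanent ambiguity becomes possible once $\bar d$ exceeds $(\log5)/1.5\approx1.07$.

## VII. Conclusions and Future Works

For positive models with a secret stationary protection policy, persistence determines both the threshold for hiding the dynamics and the exponent of the attacker's learning time. It also gives a regret bound that is tight in the worst case when concealment is free.

Several questions remain. At $p=\theta_f$, only a superpolynomial lower bound is proved. Theorem 3 concerns identifiability alone and leaves a factor of two. The constants in the bounds depend on the model, so scaling to large networks would require additional structure.

## Appendix A: Proof of Soundness and Theorem 1(a)

The first lemma shows that selective concealment cannot cancel a prediction error.

*Lemma 1:* Fix actions $w_0,\dots,w_{L-1}$. Suppose that matrices $M_{ij}$ and $F_{ij}$ satisfy, entrywise for $0\le i<j\le L$,
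$$M_{ii}=I,\qquad0\le M_{ij}\le pM_{i,j-1}P_{w_{j-1}},\qquad F_{ij}=M_{i,j-1}P_{w_{j-1}}-M_{ij}, \tag{7}$$
and $M_{LL}=I$. For any vectors $g_0,\dots,g_L$, put $\rho_i=g_i-\sum_{j>i}F_{ij}g_j$. Then
$$\|g_0-P_{w_0}g_1\|\le2\sum_{i=0}^Lp^i\|\rho_i\|. \tag{8}$$

*Proof:* Put $D_j=g_j-P_{w_j}g_{j+1}$ for $j<L$, and $D_L=g_L$. Summation by parts gives
$$\rho_i=\sum_{j=i}^LM_{ij}D_j. \tag{9}$$
Define $h_L=p^LD_L$ and $h_j=p^jD_j+P_{w_j}h_{j+1}$. Let
$$\tilde M_{ij}=p^{i-j}M_{ij},\qquad C_{ij}=\tilde M_{i,j-1}P_{w_{j-1}}-\tilde M_{ij}.$$
By (7), $C_{ij}\ge0$. Telescoping gives $\sum_{j>i}C_{ij}\mathbf1=\mathbf1-\tilde M_{iL}\mathbf1\le\mathbf1$.

A second summation by parts turns (9) into
$$p^i\rho_i=h_i-\sum_{j>i}C_{ij}h_j.$$
Hence $\|h_i\|\le p^i\|\rho_i\|+\max_{j>i}\|h_j\|$. Backward induction gives $\|h_i\|\le\sum_{j\ge i}p^j\|\rho_j\|$. Since $D_0=h_0-P_{w_0}h_1$, inequality (8) follows. ∎

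The next lemma shows that eventually periodic probes suffice. It uses the Berger–Wang theorem [13]: for a finite family of real square matrices,
$$\lim_k\max_{|w|=k}\|A_w\|^{1/k}=\limsup_k\max_{|w|=k}\operatorname{spr}(A_w)^{1/k},$$
where $\operatorname{spr}$ denotes the spectral radius.

Fix $q\in(0,1)$. Call a vector $g_1$ *slow* if there are an eventually periodic word $w_1w_2\cdots$ and vectors $g_2,g_3,\dots$ such that
$$g_j=P_{w_j}g_{j+1}\quad(j\ge1),\qquad\sup_jq^j\|g_j\|<\infty. \tag{10}$$

*Lemma 2:* If $q<\theta_f$, then $f$ is a finite sum of slow vectors.

*Proof:* Let $\mathcal U$ be the span of the slow vectors. Prepending a letter shows that $P_b\mathcal U\subseteq\mathcal U$ for every action $b$.

For a nonempty finite word $u$, let $\mathcal U_u$ be the real generalized eigenspace of $P_u$ for the eigenvalues of modulus greater than $q^{|u|}$. On this space, $P_u$ is invertible and its inverse has spectral radius below $q^{-|u|}$. Given $g\in\mathcal U_u$, use the word $uuu\cdots$ and set $g_{1+t|u|}=P_u^{-t}g$. Fill in the other terms by the recursion in (10). Stochastic matrices do not increase the norm, so $g$ is slow. Thus $\mathcal U_u\subseteq\mathcal U$.

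The annihilator $\mathcal U^\perp$ is invariant under every map $x\mapsto xP_b$. Since it lies in $\mathcal U_u^\perp$, the restriction of $P_u$ to it has spectral radius at most $q^{|u|}$. By the Berger–Wang theorem, $\chi(x)\le q<\theta_f$ for all $x\in\mathcal U^\perp$. Every such $x$ therefore has $xf=0$, which means that $f\in\mathcal U$. ∎

*Lemma 3:* In any model and against any deception strategy, round $k$ is completed with a violation of the following claims with probability at most $\delta4^{-k}$.

(i) $\|\hat\varphi-P_af\|\le B$.

(ii) If $p<q<\theta_f$ and $k\ge k_0$, then $B\le Ck^2N^{-1/\gamma(q)}$.

Here $k_0$ and $C$ do not depend on $k$ or on the deception strategy. If $P$ is communicating, the expected duration of the round is $O(k^3N)$.

*Proof:* Consider a trial for $(w,i,s)$, and condition on the complete past at its position $i$. Let $M_{ij}(s,s')$ be the probability that positions $i+1,\dots,j$ are concealed and the state at $j$ is $s'$. Let $F_{ij}(s,s')$ be the probability that the next exposure shows $s'$ at $j$.

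These rows satisfy (7). The constraints are linear and apply row by row, so they survive averaging over the $N$ trials. From now on, $M$ and $F$ denote these averages.

Each entry of $N(\hat F_{ij}-F_{ij})$ is a sum of martingale differences bounded by 1. Trials that never start are assigned difference zero. The total conditional variance is at most $V=Np^{j-i-1}$, and $V\ge1$ by the choice of $L$.

Freedman's inequality [17] bounds the probability of an absolute deviation of at least $t$ by $2\exp(-t^2/(2V+2t/3))$. Take $t=3\Lambda\sqrt V$, for which this is at most $2e^{-\Lambda}$. A union bound over at most $m^2kL^2$ entries shows that, except with probability $\delta4^{-k}$,
$$\|\hat F^w_{ij}-F^w_{ij}\|\le\xi_{j-i}\quad\text{for all }w,i,j. \tag{11}$$
On this event, Lemma 1 gives $\|g_0-P_ag_1\|\le B_w(g)$ for every $g$. Summing over $w$ proves (i).

For (ii), decompose $f$ by Lemma 2, and prepend $w_0=a$ and $g_0=P_ag_1$ to each sequence. Add sequences that share a word. For $k\ge k_0$, all these words lie in $\mathcal W$, so the sequences form a feasible solution of (S3).

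For each sequence, $\|g_j\|=O(q^{-j})$, and (9) gives $\rho_i=M_{iL}g_L$. Since $\|M_{iL}\|\le p^{L-i}$, equations (4) and (11) yield
$$B=O\Big(L(p/q)^L+\sum_{l=1}^L\xi_lq^{-l}\Big).$$
Because $N^{-1}<p^{L-1}$, each term of the sum satisfies
$$\xi_lq^{-l}=O\big(\Lambda N^{-1/2}(\sqrt p/q)^l\big)=O\big(\Lambda\max\{N^{-1/2},(p/q)^L\}\big).$$
Moreover, $(p/q)^L\le N^{-\log(q/p)/\log(1/p)}$, and both $L$ and $\Lambda$ are $O(k)$. This proves (ii).

Finally, under uniformly random actions, the state of a communicating model is an irreducible Markov chain, whatever the defender does. Every visit to $s$ is exposed with conditional probability at least $1-p$. The expected wait before each trial is therefore bounded. There are at most $kLmN$ trials, each lasting at most $L$ further slots. ∎

Since $\sum_k\delta4^{-k}=\delta/3$, part (i) proves soundness. By (ii), with probability at least $1-\delta/3$ the algorithm stops by a round with $N=\epsilon^{-\gamma(q)-o(1)}$. Markov's inequality bounds the total duration of these rounds by $\epsilon^{-\gamma(q)-o(1)}$, except with probability $\delta/2$. Letting $q\uparrow\theta_f$ proves Theorem 1(a). ∎

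## Appendix B: Proof of Theorem 1(b) and (c)

The constructions use one way of matching the views in two models.

*Lemma 4:* Let $P$ be positive and $n\ge2$. Given the view before slot $n$, let $s_n$ have law $\nu_n$ in $P$ and $\nu_n+y_n$ in $Q$. In $P$, conceal the slot with a probability $r_n\in(0,p)$ that depends only on the view. If
$$\|y_n\|_1\le\kappa\min\{r_n,p-r_n\}, \tag{12}$$
then the defender in $Q$ can give the observation the same conditional law as in $P$. After an exposure the posteriors agree. After a concealment they are $\nu_n$ and $\nu_n+y_n/r_n$.

*Proof:* In $Q$, conceal state $s$ with probability
$$\frac{r_n\nu_n(s)+y_n(s)}{\nu_n(s)+y_n(s)}.$$
Since $\nu_n(s)\ge\kappa$, condition (12) places this number in $[0,p]$. State $s$ is then exposed with probability $(1-r_n)\nu_n(s)$ in both models. The posteriors follow from Bayes' rule. ∎

The defender can compute $\nu_n$ and $y_n$ from the view. Neither depends on the attacker's strategy.

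Choose $x\in\mathcal Z$ with $xf\ne0$ and $\chi(x)=\theta_f$. For $q>\theta_f$, put
$$\|y\|_q=\sup_wq^{-|w|}\|yP_w\|_1,$$
where the empty word is included. Then $\|y\|_1\le\|y\|_q$ and $\|yP_b\|_q\le q\|y\|_q$. Normalize $x$ so that $\|x\|_q=1$.

For small $\eta>0$, let $Q_a=P_a+\eta\mathbf1x$ and $Q_b=P_b$ for $b\ne a$. While Lemma 4 is being applied,
$$y_{n+1}=\mathbb 1_{\{n\text{ concealed}\}}\,r_n^{-1}y_nP_{a_n}+\mathbb 1_{\{a_n=a\}}\,\eta x, \tag{13}$$
and hence
$$\|y_{n+1}\|_q\le\mathbb 1_{\{n\text{ concealed}\}}(q/r_n)\|y_n\|_q+\eta. \tag{14}$$

Suppose that $\eta|xf|>2\epsilon$ and that a sound procedure meets the deadline $T$ in $P$. The event of stopping by $T$ within $\epsilon$ of $P_af$ has probability at least $1-2\delta$ in $P$ and at most $\delta$ in $Q$. Therefore the total variation distance between the views satisfies
$$\mathrm{TV}\ge1-3\delta\ge1/4. \tag{15}$$

*Part (c).* Choose $\theta_f<q<r<p$. Put $c=\kappa\min\{r,p-r\}$, and take $\eta\le c\min\{r,1-q/r\}$. Set $r_n=\eta/c$ after an exposure and $r_n=r$ after a concealment.

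By induction, $\|y_n\|_q\le\eta$ after an exposure and $\|y_n\|_q\le c$ after a concealment. Indeed, in both cases $\|y_n\|_q/r_n\le c/r$, so (14) gives $\|y_{n+1}\|_q\le qc/r+\eta\le c$. Both bounds imply (12). The views thus have the same law forever, and (15) shows that $T_\epsilon(P)=\infty$ for small $\epsilon$.

The probability $z_n$ that slot $n$ is concealed is the same in both models. It satisfies $z_{n+1}\le\eta/c+rz_n$, so $z_n=O(\eta)$. Effort is a convex function of the concealment probability and vanishes at zero. Hence $\mathbb E d_n\le\bar d z_n/p=O(\eta)$.

*Part (b).* Take $\eta=3\epsilon/|xf|$. If the defender never conceals, the Kullback–Leibler divergence between the views is $O(T\eta^2)$. Pinsker's inequality and (15) give $T=\Omega(\epsilon^{-2})$.

Next choose $0<r<p\le\theta_f<q$, keep $c=\kappa\min\{r,p-r\}$, and use $r_n=r$. After $j$ consecutive concealments, (14) gives
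$$\|y_n\|_q\le\frac{\eta(q/r)^{j+1}}{q/r-1}.$$
Let $\ell$ be the largest integer with $\eta(q/r)^\ell\le c(q/r-1)$. Lemma 4 matches the views until $\ell$ consecutive concealments have occurred. Therefore
$$\mathrm{TV}\le Tr^\ell=O\big(T\eta^{\log(1/r)/\log(q/r)}\big).$$
Combine this with (15), and let $r\uparrow p$ and $q\downarrow\theta_f$. The exponent tends to $\log(1/p)/\log(\theta_f/p)$ if $p<\theta_f$, and to infinity if $p=\theta_f$. ∎

## Appendix C: Proof of Theorem 2

*Lemma 5:* For every positive $\hat P$ and $\zeta>0$, there is an attacker strategy $\hat\tau$ with the following property. If $P$ and $\hat P$ have all entries at least $\kappa>0$, then for all $T$,
$$J_T(\hat\tau;P)\le T\big(v(P)+C\|\hat P-P\|+\zeta\big)+C.$$
The constant $C$ depends only on $\kappa,R,\omega,\bar d$ and $p$.

*Proof:* An *excursion* runs from an exposed slot, numbered 1, to the next exposed slot, numbered $t+1$. Its conditional expected remaining length is always at most $1/(1-p)$. In model $\hat P$, define
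$$\Phi_u(h)(s)=\inf_{\text{attacker}}\ \sup_{\text{defender}}\ \mathbb E_s\Big[\sum_{n=1}^t\big(R(s_n,a_n)-\omega d_{n+1}-u\big)+h(s_{t+1})\Big].$$
This operator is monotone in $h$ and commutes with adding constants. Each state ends the excursion with probability at least $(1-p)\kappa$. Hence $\Phi_u$ contracts the seminorm $\max h-\min h$ by the factor $1-m(1-p)\kappa$.

It follows that $\Phi_u(h)=h+\psi(u)\mathbf1$ for some $h$ and some number $\psi(u)$. Increasing $u$ by $z>0$ decreases $\Phi_u$, and therefore $\psi$, by between $z$ and $z/(1-p)$. So there is a $u$ with $\Phi_u(h)=h$. Evaluating this equation at a maximum and a minimum of $h$ gives $|u|\le\max|R|+\omega\bar d$. The contraction then bounds $\max h-\min h$ by a constant of the stated kind.

Let $\hat\tau$ use, in every excursion, a strategy within $\zeta$ of the infimum. For fixed strategies, the two models can be coupled so that they separate with probability at most $\|\hat P-P\|$ per slot. The expected remaining payoff after separation is bounded. In model $P$, the expectation of the bracket minus $h(s)$ is therefore at most $\zeta+C\|\hat P-P\|$.

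Sum over the excursions that start by slot $T$. There are at most $T$ of them, the $h$ terms telescope, and the expected overshoot is bounded. Thus
$$J_T(\hat\tau;P)\le T\big(u+\zeta+C\|\hat P-P\|\big)+C. \tag{16}$$
Taking $P=\hat P$ shows that $v(\hat P)\le u$.

Conversely, fix any attacker strategy in $\hat P$. At each exposure the defender knows the view and can reply so that the same expectation is at least $-\zeta$. Summing gives $v(\hat P)\ge u$, so $u=v(\hat P)$.

Now (16) implies $v(P)\le v(\hat P)+C\|\hat P-P\|$. The same holds with the models exchanged. Substituting that inequality into (16) proves the lemma. ∎

*Part (a).* In epoch $k$, run round $k$ of Algorithm 1 for every action and every state indicator. Let $B_k$ be the sum of the certificates, and let $\hat P$ be a model nearest to the estimates. Then play for
$$H_k=\big\lceil N/\max\{B_k,N^{-1/2}\}\big\rceil$$
slots, waiting for an exposure and then using Lemma 5 with $\zeta=1/N$. If $\hat P$ is not positive, play arbitrarily.

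Fix $q\in(p,\theta)$. For large $k$, Lemma 3 gives
$$\|\hat P-P\|\le2B_k=O(k^2N^{-1/\gamma(q)})$$
except with probability $O(4^{-k})$. On this event, the entries of $\hat P$ are at least $\kappa/2$, so the $H_k$ slots contribute $O(N)$ regret. The failure event contributes $O(4^{-k}N^{3/2})=O(1)$. Probing contributes $O(k^3N)$. These bounds also hold for an epoch cut off at $T$.

On the same event, $H_k=\Omega(k^{-2}N^{1+1/\gamma(q)})$. Let $K$ be the first sufficiently large index at which this lower bound reaches $T$. Then
$$2^K=T^{\gamma(q)/(\gamma(q)+1)+o(1)}.$$
Later epochs begin before $T$ only with probability $O(4^{-K})$, which contributes $O(T4^{-K})=O(1)$. The total regret is $O(K^32^K)$. Let $q\uparrow\theta$.

*Part (b).* Let $x=(1,-1)$ and $h=(1,0)^{\mathsf T}$, and let $U$ have all entries $1/2$. For $|\eta|\le1/4$, define
$$P^\eta_0=U+\eta\mathbf1x,\qquad P_1^\eta=U,\qquad P_2^\eta=\theta I+(1-\theta)U,$$
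$$R(s,a)=h(s)-(P^0_ah)(s)+\mathbb 1_{\{a=2\}}.$$
Every model has persistence $\theta$. The bound in (a) is uniform on this family, since the entries are bounded below and the same slow vectors for the word $222\cdots$ work for every $\eta$.

Let $A_j$ count the plays of action $j$. By telescoping, the expected total reward is within 1 of $\mathbb E(\eta A_0+A_2)$. Hence $v(P^\eta)=\min\{0,\eta\}$.

Take $\eta>0$ and any deception strategies in $P^{\eta}$ and $P^{-\eta}$. Write $\mathbb E^-$ for expectation in $P^{-\eta}$. The two regrets sum to at least
$$\eta T(1-\mathrm{TV})+\mathbb E^-A_2-2. \tag{17}$$
Apply Lemma 4 with base model $P^{-\eta}$ and a fixed $r\in(0,p)$. After action 0, the discrepancy is $2\eta x$, and after action 1 it is zero. After action 2, it is multiplied by $\theta/r$ if the slot was concealed, and it is zero otherwise. Two choices of defender are considered.

First, suppose that the defender matches the views after actions 0 and 1, and never conceals after action 2. Only an observation following action 2 can differ in law, and the difference is $O(\eta)$. The divergence from the view in $P^{-\eta}$ to the view in $P^\eta$ is thus $O(\eta^2\,\mathbb E^-A_2)$.

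Second, suppose that the defender matches the views for as long as possible. Let $\ell$ be the largest integer with $4\eta(\theta/r)^\ell\le\kappa\min\{r,p-r\}$. Matching can fail only after $\ell$ consecutive concealed slots in which action 2 is played. Hence
$$\mathrm{TV}\le r^{\ell-1}\mathbb E^-A_2=O(\eta^{\gamma_r}\mathbb E^-A_2),\qquad\gamma_r=\frac{\log(1/r)}{\log(\theta/r)}.$$

For each $\gamma'\in\{2,\gamma_r\}$, the corresponding choice gives either $\mathrm{TV}\le1/2$ or $\mathbb E^-A_2=\Omega(\eta^{-\gamma'})$. With $\eta=T^{-1/(\gamma'+1)}$, expression (17) is $\Omega(T^{\gamma'/(\gamma'+1)})$. Let $r\uparrow p$.

*Part (c).* Choose $f$ with $\theta_f=\theta$. Take $Q_a=P_a+\eta\mathbf1x$ and the strategies from Appendix B, which spend at most $C\eta$ per slot. Choose $G>2\omega C$ and a vector $h$ with $xh=2G$. Set
$$R(s,b)=h(s)-(P_bh)(s)-G\eta\,\mathbb 1_{\{b=a\}}.$$
Let $A$ count the plays of $a$. Up to a bounded term, the expected reward before deception costs is $-G\eta\,\mathbb EA$ in $P$ and $G\eta\,\mathbb EA$ in $Q$. Constant actions show that $v(P)\le-G\eta$ and $v(Q)\le0$.

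The views have the same law, so $\mathbb EA$ is the same in both models. The two regrets therefore sum to at least $(G-2\omega C)\eta T-O(1)$. ∎

## Appendix D: Proofs of Theorem 3 and Proposition 1

*Theorem 3, first claim.* Choose a norm as in (6) with $q>2p$. Suppose that $Q\ne P$ is confusable with $P$, and let the attacker play uniformly at random. Let $E>0$ be the largest norm of a row of any $Q_{ba}-P_{ba}$. Define $y_n$ as in Lemma 4.

Start in the state of a maximizing row. By exploration, a view with $|y_2|=E$ has positive probability.

Consider any view of positive probability with $|y_n|\ge E$. Every state is exposed with the same probability in both models, so the whole difference $y_n$ lies in the concealed mass. Concealment therefore has a common probability $r\in(0,p]$, and the resulting posteriors differ by $y_n/r$.

The next protection action also has a common law $\pi$. If $z_b$ is the posterior difference after action $b$, then $\sum_b\pi_bz_b=y_n/r$. Some $b$ with $\pi_b>0$ thus has $|z_b|\ge|y_n|/p$. For a suitable attacker action $a$, and with $\mu$ the posterior in $Q$,
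$$|y_{n+1}|=|z_bP_{ba}+\mu(Q_{ba}-P_{ba})|\ge(q/p)|y_n|-E\ge(q/p-1)|y_n|.$$
Since $q/p-1>1$, repeating this step gives unbounded differences between probability vectors. This is a contradiction.

*Theorem 3, second claim.* Choose $\theta^*<q<r<p$. Define increasing norms on $\mathcal Z$ by $|z|_0=\|z\|_1$ and
$$|z|_{k+1}=\min_{z=\sum_bz_b,\ z_b\in\mathcal Z}\ \sum_b\Big(\|z_b\|_1+q^{-1}\max_a|z_bP_{ba}|_k\Big).$$
Let $|z|_*=\sup_k|z|_k$.

Suppose that $|z|_*=\infty$ for every $z\ne0$. By compactness, for each $K>1$ some $k$ satisfies $|\cdot|_k\ge K\|\cdot\|_1$. The decomposition with a single term gives, for every $b$,
$$|z|_k\le|z|_{k+1}\le\|z\|_1+q^{-1}\max_a|zP_{ba}|_k.$$
Thus $\theta^*\ge q(1-1/K)$, which is false for large $K$. So some $x\ne0$ has $|x|_*<\infty$.

Whenever $|z|_*<\infty$, the minimizing decompositions are bounded. A limit point gives $z=\sum_bz_b$ with
$$\sum_bc_b\le|z|_*,\qquad c_b=\|z_b\|_1+q^{-1}\max_a|z_bP_{ba}|_*.$$

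Set $Q_{ba}=P_{ba}+\eta\mathbf1x$ for all $b,a$. Match the observations by Lemma 4 with $r_n=r$, and choose $b$ uniformly in exposed slots.

In a concealed slot, decompose $z=y_n/r$ as above and put $\pi_b=c_b/\sum_{b'}c_{b'}$. If $z=0$, take $\pi$ uniform. In $P$, draw $b$ from $\pi$ independently of the state. In $Q$, give $(s,b)$ the joint law $\pi_b\nu_n(s)+z_b(s)$.

This law has the required marginals. It is nonnegative when $|z|_*\le\kappa$, because $\|z_b\|_1\le\pi_b|z|_*$. The next discrepancy is $z_bP_{ba}/\pi_b+\eta x$, so
$$|y_{n+1}|_*\le(q/r)|y_n|_*+\eta|x|_*.$$
After an exposure it is simply $\eta x$. All discrepancies are therefore $O(\eta)$, and the construction continues forever when $\eta$ is small. ∎

*Proposition 1.* Fix $r\in(0,p)$ and a nonzero $x\in\mathcal Z$.

For (a), let the defender in $P$ display a uniformly random state with probability $r$. The joint law of the state and the display is
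$$J(s,s')=\nu_n(s)\big((1-r)\mathbb 1_{\{s=s'\}}+r/m\big).$$
In $Q_a=P_a+\eta\mathbf1x$, use instead
$$J'(s,s')=J(s,s')+y_n(s)\sum_tJ(t,s').$$
The displays have the same law, and every posterior differs by $y_n$. Hence $y_{n+1}=y_nP_{a_n}+\eta x$, which gives $\|y_n\|_1\le\eta\|x\|_1/(m\kappa)$. For small $\eta$, the law $J'$ is nonnegative and satisfies $J'(s,s)\ge(1-p)(\nu_n+y_n)(s)$. It can therefore be implemented by deception that succeeds with probability $p$.

For (b), put
$$Q_a^\circ=P_a^\circ+\eta\mathbf1x,\qquad Q_a^\bullet=P_a^\bullet+\eta\mathbf1\big(x-r^{-1}xP_a^\bullet\big).$$
Apply Lemma 4 with $r_n=r$. Whether or not slot $n$ is concealed, $y_{n+1}=\eta x$. Condition (12) thus holds forever when $\eta$ is small. ∎
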